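\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\def\R{\mathbb{R}}
\def\U{\mathcal{U}}
\def\W{\mathcal{W}}
\def\Uo{\mathring{\mathcal{U}}}
\def\Om{\Omega}
\def\la{\lambda}
\def\de{\delta}
\def\ep{\varepsilon}
\def\ov{\overline}
\def\im{\mathrm{i}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title{Balancing trial functions and boundary weights\\ in the Ritz-Lagrange method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Ritz-Lagrange method imposes essential boundary conditions through finitely many boundary weights. Jovanovic and Koshkin proved its convergence as an iterated limit. We prove joint convergence for Dirichlet conditions and polynomial or cosine trial functions of degree $n$, under a condition that counts the boundary cells and ignores how small or distorted they are. The result covers second order problems on planar Lipschitz domains, and problems of any even order on Lipschitz polyhedra of any dimension. Convergence is by norm for the functionals of their theorem, and weak along subsequences for all continuous, coercive, weakly lower semicontinuous ones. For complete piecewise polynomial weights of fixed degree on $s$ arcs or simplices it suffices that $s=o(n)$. In the plane only the arcs shorter than a constant times $1/n$ have to be counted. The discrete inf-sup constant may decay faster than any power of $n$. On an L-shaped domain, with polynomial trial functions and piecewise constant weights, $s=o(n)$ is also necessary for convergence on all meshes.
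\end{abstract}

\section{Introduction}\label{s1}

Polynomials and cosines are convenient trial functions, but on most domains they do not satisfy the essential boundary conditions. One remedy is to require only that the boundary values of a trial solution be orthogonal to $s$ weight functions, and to enforce this with Lagrange multipliers. Jovanovic and Koshkin \cite{JK} studied this Ritz-Lagrange method for convex functionals on reflexive spaces. Their main result, \cite[Theorem 2]{JK}, concerns coercive functionals with uniformly monotone derivatives. It says that the exact minimizers under the first $s$ constraints converge to the solution as $s\to\infty$. These minimizers are themselves limits of computable solutions as the number $N$ of trial functions tends to infinity. The authors point out that joint convergence does not follow, and recommend taking $N\gg s$.

How large must $N$ be? The standard answer is the inf-sup condition of Babu\v{s}ka \cite{Bab} and Brezzi \cite{Bre}. For quasi-uniform finite elements it holds when the boundary mesh is coarser than the interior one by a large enough factor \cite{Bab,Bram}, and Dahmen and Kunoth \cite{DK} extended this to general multiscale spaces. Pitk\"aranta \cite{Pit1,Pit2} found local conditions that permit graded boundary meshes, with an interior mesh graded to match. In all of these results the trial functions resolve every boundary cell. Polynomials of degree $n$ resolve lengths of order $1/n$ and cannot be refined locally, so for $s$ geometrically graded cells this requirement makes $n$ exponentially large in $s$. Stabilization, see e.g. \cite{Bur}, avoids such restrictions by changing the equations.

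We show that the unchanged method does not need the cells to be resolved. What matters is their number. Our main result, Theorem \ref{Main}, treats Dirichlet problems of second order on planar Lipschitz domains, and of any even order on Lipschitz polyhedra in $\R^d$, with polynomial or cosine trial functions. For complete piecewise polynomial weights of degree $r$ on $s$ arcs or simplices it gives joint convergence as soon as $(r+1)s=o(n)$, with no lower bound on sizes or angles. In the plane, for fixed $r$, it allows any number of arcs longer than a constant times $1/n$, as the classical condition does, together with $o(n)$ arbitrarily short ones. Theorem \ref{Sharp} shows that for polynomials the rule $s=o(n)$ cannot be relaxed in the plane, and that its order is sharp in every dimension. In particular, $N/s\to\infty$ does not ensure convergence. We know of no earlier criterion for this method that is uniform over all meshes.

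The main step is an inverse inequality for the weights, in norms whose order of differentiation grows with the number of cells. Unlike the inverse inequalities for graded meshes in \cite{DFGHS}, it does not involve the cell sizes. Its ingredients are borrowed. They are Tur\'an's lemma \cite{Naz}, the vertex formula for Fourier transforms of polytopes \cite{Bri}, applied to moment problems in \cite{GLPR}, the Sturm-Hurwitz device of testing against a function with the same sign changes (see \cite{EN}), and the Ehrenpreis cutoff functions \cite[1.4]{Hor}. Counting nodes instead of separating them is familiar in superresolution of point masses \cite{Don,BDGY}. Our counterexamples use the effect behind Lorentz's incomplete polynomials \cite{Lor}.

Section \ref{s2} presents two examples on which the existing rules mislead. Section \ref{s3} reduces convergence to a density property. In Section \ref{s4} we explain how to count the weights and state the inverse inequality. The main theorem is in Section \ref{s5}, and its sharpness is discussed in Section \ref{s6}. Conclusions follow, and the proofs are in the Appendix.

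\section{Two-dimensional examples}\label{s2}

Let $\Om_L:=(-1,1)^2\setminus[-1,0]^2$, and consider $-\nabla^2u=1$ with $u=0$ on the boundary. The solution $\ov u$ is positive in $\Om_L$ and minimizes
\begin{equation}\label{Poisson}
J(u)=\int\Big(\frac12|\nabla u|^2-u\Big)\,dx\,.
\end{equation}
We use polynomials of total degree at most $n$ and piecewise constant weights. Thus the trial solution minimizes $J$ among the polynomials with zero mean on each boundary cell.

\textbf{Problem 1.} Divide the boundary into cells of length $1/l$, and add the nodes $(-2^{-j},0)$, $1\leq j\leq l$, which approach the re-entrant corner. There are at most $9l$ cells, and for large $l$ the two shortest cells next to the corner have length $h=2^{-l}$.

Let $\la(u)$ be the difference of the means of $u$ over these two cells. Testing with a bump of radius $h/2$ shows that the norm of $\la$ on $W_2^1(\Om_L)$ stays away from $0$. For a polynomial $q$ we have $|\la(q)|\leq h\max|\partial_1q|\leq Chn^2\|q\|_{W_2^1}$, by the Legendre expansion of $\partial_1q$ on $[-1,1]\times[0,1]$. So the inf-sup constant is $O(n^22^{-l})$, and for $n=l^2$ it decays faster than any power of $n$. Nevertheless, we will see that the trial solutions converge whenever $l\to\infty$ and $n/l\to\infty$.

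\textbf{Problem 2.} Fix $\de\leq1/16$ such that $1/\de$ is a power of two, and let $l$ be a large power of two. Divide the boundary into cells of length $1/l$, and refine them to length $\de/l$ on $[-\de,0]\times\{0\}$. Take $n=l/(32\de)$.

These meshes are quasi-uniform, and there are at most $288\de n$ weights against about $n^2/2$ trial functions. However, on the line $x_2=0$ a trial solution has a zero in each of the $l$ short cells, and their influence extends beyond the corner.
\begin{lemma}\label{Zeros}
Let $0<\de\leq1/16$ and $l\geq32n\de$. If a polynomial $g$ of degree at most $n$ has $l$ distinct zeros in $[-\de,0]$, then
$$\max_{[0,\de]}|g|\leq2^{-l}(n+1)^2\|g\|_{L_1(-1,1)}\,.$$
\end{lemma}
The trial solutions therefore tend to $0$ on the interior segment $(0,\de]\times\{0\}$, where $\ov u>0$. {\it The method fails although $N/s\to\infty$.}

\section{Density and convergence}\label{s3}

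Let $\U$ be a real reflexive Banach space, $\Gamma$ a bounded linear boundary operator on it, and $\Uo:=\ker\Gamma$. We identify a weight function $\psi$ with the functional $\la=\Gamma^*\psi$, so a {\sf weight space} is a finite dimensional subspace $M\subset\U^*$ whose elements vanish on $\Uo$. Given a closed trial space $X\subset\U$, a trial solution is a minimizer of $J$ on
$$Z(X,M):=\{u\in X\ |\ \la(u)=0\text{ for all }\la\in M\}.$$
For convex differentiable $J$ this is equivalent to solving the Ritz-Lagrange system of \cite{JK}.

Consider sequences $X_i$, $M_i$, not necessarily nested, and put $Z_i:=Z(X_i,M_i)$. We call $M_i$ {\sf complete} if every $u\in\U$ that is annihilated by all $\la$ with $\dist(\la,M_i)\to0$ belongs to $\Uo$. Spans of the first $i$ elements of a complete system have this property. So do piecewise constants on boundary meshes of width tending to $0$, when $\U=W_p^1$.

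We call $J$ {\sf admissible} if it is continuous, weakly sequentially lower semicontinuous and coercive (growing at infinity) on a closed subspace $\W$ that contains $\Uo$ and the $Z_i$ for all large $i$. It has the {\sf Kadec property} if $v_i\to v$ weakly in $\W$ and $J(v_i)\to J(v)$ imply $v_i\to v$ by norm. The following reduction is a standard argument in the spirit of Mosco \cite{Mos}.

\begin{theorem}\label{Abs}
Suppose that $M_i$ is complete and
\begin{equation}\label{Dense}
\dist(u,Z_i)\to0\quad\text{for every }u\in\Uo.
\end{equation}
Then for every admissible $J$ trial solutions $u_i$ exist for large $i$, and $J(u_i)\to\min_{\Uo}J$. Every subsequence of $u_i$ has a further subsequence converging weakly to a minimizer of $J$ on $\Uo$. The convergence is by norm if $J$ has the Kadec property, and the whole sequence converges if the minimizer is unique. Conversely, convergence of the values for all admissible $J$ implies Eq.\eqref{Dense}.
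\end{theorem}

Theorem 2 of \cite{JK} corresponds to $X_i=\U$, when Eq.\eqref{Dense} is trivial. Indeed, there $J$ is continuous and coercive on a subspace $\W$ as above, and satisfies $\langle J'(u)-J'(v),u-v\rangle\geq c(\|u-v\|)$ on it, with $c(t)$ increasing and positive for $t>0$. Integration along a segment gives
$$J(u)-J(v)-\langle J'(v),u-v\rangle\geq\tfrac12\,c\big(\tfrac12\|u-v\|\big),$$
which implies weak lower semicontinuity, uniqueness and the Kadec property. For Eq.\eqref{Poisson} one can take as $\W$ the functions with zero boundary mean. {\it The difficulty is to verify Eq.\eqref{Dense} when $X_i$ is finite dimensional.}

\section{Counting the weights}\label{s4}

From now on $\Om\subset\R^d$, $d\geq2$, is a bounded Lipschitz domain, $\U=W_p^m(\Om)$ with $1<p<\infty$ and $m\geq1$, and $\Uo=\mathring W_p^m(\Om)$. Fix an open cube $Q\supset\ov\Om$ with edges parallel to the axes. The trial space $X^{(n)}$ is either the space of polynomials of total degree at most $n$, or the span of the products $\prod_j\cos(\pi\nu_jx_j/\ell)$, $0\leq\nu_j\leq n$, in coordinates where $Q=(0,\ell)^d$.

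Let $\kappa\geq1$ and $0<\de\leq1$. We say that a weight space $M$ has {\sf count $\kappa$ at scale $\de$} in each of the following cases.
\begin{enumerate}
\item[(A)] {\sl Curves.} Here $d=2$ and $m=1$. Each $\la\in M$ is a finite signed measure on $\partial\Om$, and is non-negative or non-positive on each component of $\partial\Om\setminus S$. The finite set $S$ may depend on $\la$, and has at most $\kappa$ points in any disk of radius $\de$.
\item[(B)] {\sl Polyhedral meshes.} Here $d$ and $m$ are arbitrary. Each $\la\in M$ is a finite sum of functionals $u\mapsto\int_Tg\,\partial^\beta u\,d\sigma$, where $T\subset\partial\Om$ is a convex polytope of dimension $d-1$, $g$ is a polynomial of degree at most $r$, and $|\beta|<m$. The polytopes have at most $\kappa/(r+1)$ vertices altogether.
\item[(C)] {\sl Rectangular grids.} Here $d$ is arbitrary and $m=1$. The weights are sums of the same form, and the $T$ are boxes parallel to the axes with vertices in $G_1\times\dots\times G_d$. Each finite non-empty set $G_j\subset\R$ has at most $\kappa/(r+1)$ points in any interval of length $\de$.
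\end{enumerate}
Case (A) includes piecewise polynomials, splines and trigonometric polynomials in the arc length, and also point evaluations when $p>2$.

We compare weights and trial functions in norms of high order. Let $k$ be an integer, and suppose that
\begin{equation}\label{Stand}
k\geq d+m,\qquad\rho:=k/\de\leq e^k.
\end{equation}
For smooth $\phi$ on $\R^d$ and a weight $\la$ put
$$|\phi|_l:=\max_{|\alpha|\leq l}\rho^{-|\alpha|}\sup_Q|\partial^\alpha\phi|,\qquad
|\la|_l^*:=\sup\{|\la(\phi)|\ :\ \phi\text{ real},\ |\phi|_l\leq1\}.$$
The letter $A$ denotes constants that depend only on $\Om,Q,m,p$ and may change from line to line. The first lemma is a Jackson inequality of the usual kind, with the dependence on $k$ made explicit.

\begin{lemma}\label{Jack}
Assume Eq.\eqref{Stand} and $\rho\leq n/2$. For every real $\phi\in C_c^\infty(Q)$ there is $q\in X^{(n)}$ with $|\phi-q|_k\leq(A\rho/n)^k|\phi|_{3k}$.
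\end{lemma}

The second is the inverse inequality.

\begin{lemma}\label{Inv}
There is $A_0=A_0(\Om,Q,m)\geq d+m$ with the following property. If Eq.\eqref{Stand} holds, $M$ has count $\kappa$ at scale $\de$, and $k\geq A_0\kappa$, then
$$|\la|_k^*\leq A^k|\la|_{3k}^*\qquad\text{for all }\la\in M.$$
\end{lemma}

To see why the order has to grow, let $\kappa$ adjacent cells on a line shrink to a point. A weight on them can then imitate a derivative of the delta function of order $\kappa-1$, which is unbounded in dual norms of lower order. Lemma \ref{Inv} says that orders proportional to $\kappa$ suffice for all meshes. The price is the factor $A^k$, and Lemma \ref{Jack} compensates for it when $\rho/n$ is small.

\section{The Ritz-Lagrange method on irregular meshes}\label{s5}

Extend $u\in\Uo$ by zero, and define the modulus of continuity
$$\omega(u,\de):=\sup_{|y|\leq\de}\|u(\cdot+y)-u\|_{W_p^m(\R^d)}\,.$$
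It tends to $0$ with $\de$. We can now state the main result.

\begin{theorem}\label{Main}
There are $c,C>0$, depending only on $\Om,Q,m,p$, such that the following holds. Let $n\geq2$, let $M$ have count $\kappa$ at scale $\de$ in the sense of {\rm(A)}, {\rm(B)} or {\rm(C)}, and suppose that
\begin{equation}\label{Bal}
\kappa+\log n\leq c\,n\de.
\end{equation}
Then no non-zero $\la\in M$ vanishes on $X^{(n)}$, and
\begin{equation}\label{Est}
\dist\big(u,Z(X^{(n)},M)\big)\leq C\,\omega(u,\de)\qquad\text{for all }u\in\Uo.
\end{equation}
Consequently, if $M_i$ is complete and the pairs $X^{(n_i)},M_i$ satisfy these hypotheses at scales $\de_i\to0$, then the convergence assertions of Theorem \ref{Abs} hold for every admissible $J$.
\end{theorem}

The first assertion means that the boundary equations are independent, so a trial solution determines its Lagrange multiplier uniquely. Condition Eq.\eqref{Bal} limits the average density of the nodes over distances $\de$ and says nothing about smaller distances. Letting $\de_i$ tend to $0$ slowly gives rules that do not mention it.

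\begin{corollary}\label{Rules}
There is $K=K(\Om,Q,p)$ such that the convergence assertions of Theorem \ref{Abs} hold for $X^{(n_i)}$, complete piecewise polynomial weights of degree at most $r_i$, and admissible $J$, in each of the following cases.
\begin{enumerate}
\item[\rm(a)] $d=2$, $m=1$, and the weights are polynomials in the arc length on the arcs of a partition of $\partial\Om$. All but $b_i$ of the arcs have length at least $K(r_i+1)/n_i$, and $(r_i+1)(b_i+1)=o(n_i)$.
\item[\rm(b)] The weights are of type {\rm(B)} on $s_i$ simplices, and $(r_i+1)s_i=o(n_i)$.
\item[\rm(c)] The weights are of type {\rm(C)}, and the gaps of each $G_j$ satisfy the condition imposed on the arcs in {\rm(a)}.
\end{enumerate}
\end{corollary}

For fixed degree and $b_i=0$, cases (a) and (c) are the classical mesh ratio condition, with $1/n$ as the interior mesh width. At the other extreme, declaring all $s_i$ arcs exceptional in (a) gives the rule $(r_i+1)s_i=o(n_i)$ on every planar Lipschitz domain. This settles Problem 1.

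Theorem \ref{Main} also bounds the error. Let $p=2$, and let $J'$ be Lipschitz and strongly monotone on $\W$. For $z\in Z_i$, $\la\in M_i$ and $v=u_i-z$ we have $\langle J'(u_i),v\rangle=\la(v)=0$, so
$$\langle J'(u_i)-J'(z),v\rangle=\langle J'(\ov u)-J'(z),v\rangle+\langle\la-J'(\ov u),v\rangle.$$
This standard identity and Eq.\eqref{Est} give, with $C_J$ independent of the meshes,
$$\|u_i-\ov u\|\leq C_J\Big(\omega(\ov u,\de_i)+\dist\big(J'(\ov u),M_i\big)\Big).$$

\section{Sharpness}\label{s6}

In this section $\Om=\Om_L\times(-1,1)^{d-2}$ and $\U=W_2^1(\Om)$. The trial functions are polynomials, the weights are piecewise constant, and $J$ is given by Eq.\eqref{Poisson}. We say that the method {\sf locks} on a sequence of meshes if their widths tend to $0$, but the trial solutions do not converge to $\ov u$ in $L_2(\Om)$.

\begin{theorem}\label{Sharp}
{\rm(i)} Let $n_i\to\infty$, $4\leq s_i\to\infty$ and $s_i/n_i\not\to0$. Then the method locks on a sequence of quasi-uniform rectangular grids with at most $s_i$ nodes in each direction. The grids are nested if $s_i$ is non-decreasing.

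{\rm(ii)} If $n_i\to\infty$ and $s_i/n_i\to\infty$, then the method locks on a sequence of partitions of $\partial\Om$ that consist, for large $i$, of at most $s_i$ simplices.

{\rm(iii)} If $n$ is large and $4\log n\leq l\leq n$, then there are a mesh with at most $Al$ vertices and $u\in\Uo$ such that $\dist\big(u,Z(X^{(n)},M)\big)\geq1/A$, while $\omega(u,t)\leq Atn/l$ for all $t>0$.
\end{theorem}

A planar grid with $s$ nodes in each direction cuts $\partial\Om_L$ into fewer than $4s$ cells. So part (i) and Corollary \ref{Rules} give an exact answer for $n_i,s_i\to\infty$: {\it on $\Om_L$ the method converges for all sequences of partitions with at most $s_i$ cells and widths tending to $0$ if and only if $s_i/n_i\to0$.} The same equivalence holds in every dimension for grids with at most $s_i$ nodes in each direction. For simplicial meshes in dimensions $d\geq3$, part (ii) shows that $n$ is the right order, but leaves the case $s\asymp n$ undecided.

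In case (B) the smallest scale allowed by Eq.\eqref{Bal} is of order $(\kappa+\log n)/n$. By part (iii), for $\log n\ll\kappa\ll n$ no scale of smaller order can be used in Eq.\eqref{Est}.

\section{Conclusions}\label{s7}

For the domains and weights of Section \ref{s4} we replaced the iterated limit of \cite{JK} by a joint one, with an explicit balance between the two discretizations.
\begin{itemize}
\item For complete weights of fixed degree on $s$ arcs or simplices it suffices that $s=o(N^{1/d})$, where $N\asymp n^d$ is the number of trial functions. The condition $s=o(N)$ does not suffice.
\item Boundary meshes may be graded arbitrarily without a matching refinement of the trial space.
\item Convergence of the trial solutions does not require even a polynomial lower bound on the inf-sup constant.
\end{itemize}
We do not prove convergence of the multipliers or stability under rounding errors. On the meshes where a uniform inf-sup condition holds, it gives better rates than Eq.\eqref{Est} for smooth solutions. Curved boundaries are not covered when $d\geq3$ or $m\geq2$, and neither are partial sets of essential conditions, such as those of a simply supported plate.

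\section*{Appendix: Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\begin{proof}[Proof of {\bf Lemma \ref{Zeros}}]
Let $H:=\max_{[-1,1]}|g|$. The reproducing kernel of the Legendre expansion of degree $n$ is bounded by $(n+1)^2/2$, so $H\leq(n+1)^2\|g\|_{L_1(-1,1)}$. Since $g(\sin\zeta)$ is a trigonometric polynomial of degree at most $n$, we have $|g(\sin\zeta)|\leq e^{n|\operatorname{Im}\zeta|}H$. Also $|\arcsin t|\leq2|t|$ for complex $|t|\leq1/2$. Hence $|g|\leq e^{16n\de}H\leq e^{l/2}H$ on the circle $|t|=8\de$.

Let $t_1,\dots,t_l$ be the zeros. The modulus of $\prod(t-t_j)$ is at least $(7\de)^l$ on this circle, and at most $(2\de)^l$ on $[0,\de]$. The maximum principle for $g/\prod(t-t_j)$ gives $|g|\leq(2\sqrt e/7)^lH\leq2^{-l}H$ on $[0,\de]$.
\end{proof}

\begin{proof}[Proof of {\bf Theorem \ref{Abs}}]
The direct method gives minimizers on the closed subspaces $\Uo$ and $Z_i$ of $\W$. Let $\ov u$ be a minimizer on $\Uo$, and choose $z_i\in Z_i$ converging to it. Then $\limsup J(u_i)\leq\lim J(z_i)=J(\ov u)$, so $u_i$ is bounded.

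Let $u$ be the weak limit of a subsequence. If $\la_i\in M_i$ converge to $\la$ by norm, then $\la(u)=\lim\la_i(u_i)=0$ along this subsequence. By completeness $u\in\Uo$, and so $J(\ov u)\leq J(u)\leq\liminf J(u_i)$ along it. Thus $u$ is a minimizer and the values converge to $J(u)$. This applies within any subsequence, and all the convergence assertions follow.

For the converse fix $u\in\Uo$ and take $J(v)=\|v-u\|^2$. Then $J(u_i)=\dist(u,Z_i)^2$.
\end{proof}

The next three proofs use the following facts. By Eq.\eqref{Stand}, any fixed power of $\rho$ or of $1/\de$ is at most $A^k$. The Leibniz rule gives $|\phi\psi|_l\leq2^l|\phi|_l|\psi|_l$.

Fix a smooth non-negative function with integral $1$ supported in the unit ball. Rescale it to radius $t/(3k)$, keeping the integral, and let $\Phi_t$ be the convolution of $3k$ copies of the result. Then $\Phi_t$ is supported in the ball of radius $t$. Putting at most one derivative on each factor, we get for $|\alpha|\leq3k$
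\begin{equation}\label{Moll}
\|\partial^\alpha\Phi_t\|_{L_1}\leq(Ak/t)^{|\alpha|},\qquad
\|\partial^\alpha\Phi_t\|_{L_\infty}\leq(Ak/t)^{|\alpha|+d}.
\end{equation}
Hence $|1_E*\Phi_t|_{3k}\leq A^k$ for any measurable set $E$, provided $t$ is at least a fixed multiple of $\de$. In particular, there is $\chi\in C_c^\infty(Q)$ equal to $1$ near $\ov\Om$ with $|\chi|_{3k}\leq A^k$.

Put $e_\xi(x):=e^{\im\xi\cdot x}$ and $w(\xi):=1+|\xi|/\rho$. Then $|e_\xi|_l\leq\max(1,|\xi|/\rho)^l\leq w(\xi)^l$. Write $\phi\in C_c^\infty(Q)$ as $\phi=\int\widehat\phi(\xi)e_\xi\,d\xi$. Integration by parts and scaling give
\begin{equation}\label{Four}
|\widehat\phi(\xi)|\leq A^k|\phi|_l\,w(\xi)^{-l}\quad(l\leq3k),\qquad
\int w^{-d-1}d\xi\leq A\rho^d\leq A^k.
\end{equation}

\begin{proof}[Proof of {\bf Lemma \ref{Jack}}]
Consider polynomials first. Let $E_n$ be the Taylor polynomial of degree $n$ of the exponential function. Put $D:=\sup_Q|x|$, $a:=1/(2e^3D)$, and
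$$q(x):=\int_{|\xi|\leq an}\widehat\phi(\xi)E_n(\im\xi\cdot x)\,d\xi.$$
This is a real polynomial of degree at most $n$. By Eq.\eqref{Four}, the frequencies $|\xi|>an$ contribute to $|\phi-q|_k$ at most
\begin{equation}\label{Tail}
A^k|\phi|_{3k}\int_{|\xi|>an}w^{-2k}d\xi\leq A^k|\phi|_{3k}\Big(\frac\rho{an}\Big)^k\int w^{-k}d\xi\leq\Big(\frac{A\rho}n\Big)^k|\phi|_{3k}.
\end{equation}
Now let $|\xi|\leq an$ and $|\alpha|\leq k$. Since $k\leq\rho\leq n/2$, we have $j:=n-|\alpha|+1\geq n/2$. By Taylor's formula, on $Q$
$$\big|\partial^\alpha\big(e_\xi-E_n(\im\xi\cdot x)\big)\big|\leq|\xi|^{|\alpha|}\frac{(aDn)^j}{j!}\leq|\xi|^{|\alpha|}(2eaD)^j\leq|\xi|^{|\alpha|}e^{-n}.$$
So these frequencies contribute at most $A^ke^{-n}|\phi|_{3k}$, and $e^{-n}\leq(k/n)^k\leq(\rho/n)^k$.

For cosines, extend $\phi$ evenly and $2\ell$-periodically in each variable. The extension is smooth because $\phi$ has compact support in $Q$. Let $q\in X^{(n)}$ be the partial sum of its Fourier series over $\max|\nu_j|\leq n$. Then Eqs.\eqref{Four} and \eqref{Tail} hold with sums over the lattice $(\pi/\ell)\mathbb Z^d$ in place of integrals, and with $a=\pi/\ell$.
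\end{proof}

\begin{proof}[Proof of {\bf Lemma \ref{Inv}}]
We will find $A_1=A_1(\Om,Q,m)$ such that, for $k\geq A_1\kappa$,
\begin{equation}\label{Wave}
|\la(e_\xi)|\leq A^kw(\xi)^{A_1\kappa}|\la|_{3k}^*\qquad\text{for all }\xi\in\R^d.
\end{equation}
This suffices. Indeed, take $A_0=A_1+d+m$, so that $A_1\kappa-k\leq-d-1$. Then Eq.\eqref{Four} with $l=k$ gives
$$|\la(\phi)|=|\la(\chi\phi)|\leq\int|\widehat{\chi\phi}(\xi)|\,|\la(e_\xi)|\,d\xi\leq A^k|\phi|_k|\la|_{3k}^*.$$
Write $\xi=\tau\theta$ with $|\theta|=1$.

\medskip
{\sl Case (A).} Cover $\partial\Om$ by finitely many open rectangles, in each of which it is the graph of a Lipschitz function over one side. Choose $a\in(0,1)$ so that every closed disk of radius at most $2a$ that meets $\partial\Om$ lies in one of them. Tile the plane by squares $E$ of side $a\de$. The functions $\eta=1_E*\Phi_{a\de}$ are non-negative, sum to $1$, and satisfy $|\eta|_{3k}\leq A^k$. Each is supported in a closed disk $B$ of radius $2a\de$. At most $A\de^{-2}\leq A^k$ of these disks meet $\partial\Om$, so it is enough to bound $\la(\eta e_\xi)$ for one of them.

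Let $x(z)$ be the abscissa of a point $z$ in a rectangle containing $B$, and let $\gamma$ be the part of the graph over the projection of $B$. Then $\gamma\supset B\cap\partial\Om$, and $B\cup\gamma$ has diameter at most $A\de$. Hence $\gamma$ contains at most $A\kappa$ points of $S$. Assign to each component of $\gamma\setminus S$ the sign of $\la$ on it, choosing either sign where $\la$ vanishes. List the points of $S\cap\gamma$ as $z_1,\dots,z_L$, taking a point once if the sign changes there and twice otherwise. Then $L\leq A_1\kappa\leq k$ for a suitable $A_1$. For one choice of the sign, the polynomial
$$W(z):=\pm\prod_{j=1}^L\frac{x(z)-x(z_j)}\de$$
makes $W\la$ a non-negative measure on $\gamma$. Atoms at the $z_j$ cause no problem because $W$ vanishes there. Therefore
\begin{equation}\label{Pos}
\int\eta\,|W|\,d|\la|=\la(\eta W).
\end{equation}

Put $P_l(z):=\prod_{j\leq l}\big(\theta\cdot(z-z_j)/\de\big)$ for $0\leq l\leq L$. Each of $W$, $P_l$ is a product of at most $k$ affine functions that are bounded by $A$ on $B$ and have gradients of length $1/\de$. Its derivatives of order $j$ are thus bounded on $B$ by $A^k(k/\de)^j=A^k\rho^j$, and so
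\begin{equation}\label{Prod}
|\eta W|_{3k}\leq A^k,\qquad|\eta P_l|_{3k}\leq A^k.
\end{equation}
Apply Newton's interpolation formula to $t\mapsto e^{\im\tau t}$ with the nodes $\theta\cdot z_j$, repetitions allowed. By the Hermite-Genocchi formula, its divided differences of order $l$ are at most $|\tau|^l/l!$ in modulus. Hence
$$e_\xi=\sum_{l<L}c_lP_l+\mathcal R,\qquad|c_l|\leq\frac{|\tau\de|^l}{l!},\qquad|\mathcal R|\leq\frac{|\tau\de|^L}{L!}\,|P_L|.$$
On the Lipschitz graph $\gamma$ we have $|z-z_j|\leq A|x(z)-x(z_j)|$, so $|P_L|\leq A^k|W|$ there. Using Eqs.\eqref{Pos}, \eqref{Prod} and $|\tau\de|=k|\xi|/\rho$, we obtain
$$|\la(\eta e_\xi)|\leq A^k|\la|_{3k}^*\sum_{l\leq L}\frac{k^l}{l!}\Big(\frac{|\xi|}\rho\Big)^l\leq A^ke^kw(\xi)^L|\la|_{3k}^*.$$
This proves Eq.\eqref{Wave}.

\medskip
{\sl Case (B).} We use Tur\'an's lemma in the following form \cite{Naz}. There is an absolute constant $C_0\geq1$ such that for $F(\tau)=\sum_{j=1}^Lc_je^{\im t_j\tau}$, with complex $c_j$ and real $t_j$, and for bounded intervals $I'\subset I$ of positive length,
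\begin{equation}\label{Turan}
\sup_I|F|\leq\big(C_0|I|/|I'|\big)^{L-1}\sup_{I'}|F|.
\end{equation}
The same bound holds for $F=\sum_vp_v(\tau)e^{\im t_v\tau}$ with polynomials $p_v$ such that $\sum_v(\deg p_v+1)\leq L$. To see this, replace the argument of $p_v$ by $(e^{\im h\tau}-1)/(\im h)$ and let $h\to0$.

By continuity in $\xi$ we may assume that $\theta$ is not orthogonal to any edge of the polytopes. If $T$ is one of them, or a face of one of positive dimension, choose a vector $y$ parallel to $T$ with $y\cdot\theta=1$. The divergence theorem in $T$, with outer normal $\nu$, gives
$$\im\tau\int_Tg\,e_{\tau\theta}=\int_{\partial T}(y\cdot\nu)\,g\,e_{\tau\theta}-\int_T(y\cdot\nabla g)\,e_{\tau\theta}.$$
In every term on the right, the dimension of the face plus the degree of the polynomial has dropped. By induction, $\int_Tg\,e_{\tau\theta}$ is a linear combination of the functions $\tau^{-j}e^{\im\tau\theta\cdot v}$, where $v$ is a vertex and $0\leq j\leq r+d$. A derivative $\partial^\beta$ multiplies it by $(\im\tau\theta)^\beta$. Therefore
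$$F(\tau):=\tau^{r+d}\la(e_{\tau\theta})=\sum_vp_v(\tau)e^{\im\tau\theta\cdot v},\qquad\deg p_v<r+d+m,$$
and Eq.\eqref{Turan} applies with $L\leq(r+d+m)\kappa/(r+1)\leq(d+m)\kappa$.

For $|\tau|\leq\rho$ we have $|e_{\tau\theta}|_{3k}\leq1$, so $|\la(e_{\tau\theta})|\leq2|\la|_{3k}^*$. For $|\tau|>\rho$ take $I'=[-\rho,\rho]$ and $I=[-|\tau|,|\tau|]$. This gives $|\la(e_{\tau\theta})|\leq2(C_0|\tau|/\rho)^L|\la|_{3k}^*$, and Eq.\eqref{Wave} follows.

\medskip
{\sl Case (C).} Fix smooth real functions $f_2,\dots,f_d$ of one variable. The functional $\mu(f):=\la(f\otimes f_2\otimes\dots\otimes f_d)$ is a real measure supported in the projection of $\ov\Om$ on the first axis. It consists of atoms in $G_1$ and of polynomial densities of degree at most $r$ on the gaps of $G_1$. Let $S$ consist of $G_1$ and the zeros, in their gaps, of the densities that do not vanish identically. An interval of length $\de$ meets at most $2\kappa/(r+1)$ gaps, so it contains at most $2\kappa$ points of $S$.

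The argument of Case (A), with intervals of the line in place of both $B$ and $\gamma$, gives
$$|\mu(e^{\im\xi_1t})|\leq A^kw(\xi)^{A\kappa}\sup\{|\mu(g)|\ :\ g\text{ real},\ |g|_{3k}\leq1\},$$
where the norm is that of one variable. The constants do not depend on $f_2,\dots,f_d$, and the same is true in the other coordinates.

Expand $e_\xi$ into $2^d$ products of the real functions $\cos\xi_jx_j$ and $\sin\xi_jx_j$. For each product apply the last bound in the variables $x_1,\dots,x_d$ in turn. This bounds $|\la(e_\xi)|$ by $A^kw(\xi)^{A\kappa}$ times the supremum of $|\la(g_1\otimes\dots\otimes g_d)|$ over real $g_j$ with $|g_j|_{3k}\leq1$. Such products satisfy $|g_1\otimes\dots\otimes g_d|_{3k}\leq1$, which proves Eq.\eqref{Wave}.
\end{proof}

\begin{proof}[Proof of {\bf Theorem \ref{Main}}]
Let $\ep\in(0,1/2]$ be a small number to be fixed below. None of the constants $A$ depends on it. Put $c:=\ep/(2A_0)$, $k:=\lfloor\ep n\de\rfloor$ and $\rho:=k/\de$. By Eq.\eqref{Bal},
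$$k\geq A_0(\kappa+\log n),\qquad\rho\leq\ep n\leq e^k.$$
So Eq.\eqref{Stand} holds, and Lemmas \ref{Jack} and \ref{Inv} apply.

\medskip
{\sl Step 1: an inf-sup bound in the norm $|\cdot|_k$.} For $\la\in M$ let $[\la]$ be the supremum of $|\la(q)|$ over $q\in X^{(n)}$ with $|q|_k\leq1$. If $|\phi|_{3k}\leq1$, Lemma \ref{Jack} gives $q\in X^{(n)}$ with $|\chi\phi-q|_k\leq(A\ep)^k$, and hence $|q|_k\leq A^k$. Since $\la(\phi)=\la(q)+\la(\chi\phi-q)$, Lemma \ref{Inv} yields
$$|\la|_k^*\leq A^k|\la|_{3k}^*\leq A^k[\la]+(A\ep)^k|\la|_k^*.$$
The left side is finite because $k\geq m$. For small $\ep$ the last term can be absorbed, and
\begin{equation}\label{InfSup}
|\la|_k^*\leq A^k[\la].
\end{equation}
In particular, a weight that vanishes on $X^{(n)}$ vanishes on all smooth functions. These are dense in $\U$, so it is zero.

\medskip
{\sl Step 2: correcting an approximation.} This is Fortin's construction \cite{For} in the norm $|\cdot|_k$. Let $v\in C_c^\infty(\Om)$, and let $q$ be given for $v$ by Lemma \ref{Jack}. By Eq.\eqref{InfSup}, the map $\la|_{X^{(n)}}\mapsto\la(v-q)$, $\la\in M$, is a well-defined linear functional on a subspace of the dual of $(X^{(n)},|\cdot|_k)$. Its norm is at most $A^k|v-q|_k$. Since $X^{(n)}$ is finite dimensional, the Hahn-Banach theorem gives $q'\in X^{(n)}$ with
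$$\la(q')=\la(v-q)\quad(\la\in M),\qquad|q'|_k\leq A^k|v-q|_k.$$
All weights vanish on $v$, so $z:=q+q'$ belongs to $Z(X^{(n)},M)$. Moreover,
\begin{equation}\label{Corr}
\|v-z\|_{\U}\leq A\rho^m|v-z|_k\leq(A\ep)^k|v|_{3k}.
\end{equation}

\medskip
{\sl Step 3: smoothing.} Since $\Om$ is Lipschitz, it has the uniform cone property. So there are finitely many $\zeta_j\in C_c^\infty(\R^d)$ with sum $1$ on $\ov\Om$, vectors $y_j$, and $a>0$, all independent of $\de$, such that $|y_j|+a\leq1$ and
$$x+\de(y_j+y)\in\Om\quad\text{for }x\in\ov\Om\cap\supp\zeta_j,\ \ |y|\leq a,\ \ 0<\de\leq1.$$
Given $u\in\Uo$, put $v:=\sum_j(\zeta_ju)(\cdot-\de y_j)*\Phi_{a\de}$. Then $v\in C_c^\infty(\Om)$. By Minkowski's inequality and Eq.\eqref{Moll},
$$\|u-v\|\leq\sum_j\omega(\zeta_ju,\de)\leq A\big(\omega(u,\de)+\de\|u\|\big),\qquad
|v|_{3k}\leq A^k\rho^d\|u\|_{L_1}\leq A^k\|u\|.$$
Now Eq.\eqref{Corr} gives $\|v-z\|\leq(A\ep)^k\|u\|$. Fix $\ep$ so small that Step 1 applies and $A\ep\leq1/e$ here. Since $e^{-k}\leq1/\rho\leq\de$, we get
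$$\|u-z\|\leq A\big(\omega(u,\de)+\de\|u\|\big).$$
A translation by the diameter of $\Om$ moves $\Om$ off itself, and is a composition of at most $A/\de$ translations of length at most $\de$. Hence $\de\|u\|\leq A\,\omega(u,\de)$, which proves Eq.\eqref{Est}. Finally, if $\de_i\to0$ then Eq.\eqref{Est} implies Eq.\eqref{Dense}, and Theorem \ref{Abs} applies.
\end{proof}

\begin{proof}[Proof of {\bf Corollary \ref{Rules}}]
We drop the index $i$. In case (b) take $\kappa=d(r+1)s$ and $\de=(\kappa+\log n)/(cn)$, which tends to $0$.

In cases (a) and (c) choose $\de\to0$ so slowly that $(r+1)(b+1)+\log n=o(n\de)$. Then $h:=K(r+1)/n$ is eventually at most $\de$. If an arc of length at least $h$ meets a disk of radius $\de$, it has a subarc of length $h$ in the concentric disk of radius $2\de$. The length of $\partial\Om$ in the larger disk is at most $A\de$. So at most $A\de/h+b$ arcs meet the smaller one. Each contributes to $S$ its endpoints and at most $r$ zeros. Similarly, in case (c) an interval of length $\de$ contains at most $\de/h+b+1$ points of $G_j$. In both cases we can take
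$$\kappa=An\de/K+2(r+1)(b+1).$$
With $K=2A/c$, Eq.\eqref{Bal} holds for large $i$.
\end{proof}

\begin{proof}[Proof of {\bf Theorem \ref{Sharp}}]
For $u\in\U$ and $|t|<1$ let $g_u(t)$ be the integral of $u(t,0,y)$ over $y\in(-1,1)^{d-2}$, or simply $u(t,0)$ if $d=2$. The trace theorem on the box $\Om\cap\{x_2>0\}$ gives $\|g_u\|_{L_1(-1,1)}\leq A\|u\|$.

Suppose that the mesh is cut out by a grid, or refines such a mesh, and that $G_1$ contains the points $-j\de/l$, $0\leq j\leq l$. For $z\in Z(X^{(n)},M)$ the polynomial $g_z$ has zero mean on each of the $l$ intervals between these points, so it has $l$ distinct zeros in $[-\de,0]$. If $\de\leq1/16$ and $l\geq32n\de$, Lemma \ref{Zeros} gives
\begin{equation}\label{Slit}
\max_{[0,\de]}|g_z|\leq A\,2^{-l}n^2\|z\|.
\end{equation}

(i) Choose $\vartheta\in(0,1]$ such that $s_i\geq\vartheta n_i$ along a subsequence. Fix $\de\leq\vartheta/192$ with $1/\de$ a power of two. Let $l_i$ be the largest power of two with $3l_i+1\leq s_i$, so that $l_i\geq s_i/6$. In every direction take as nodes the multiples of $1/l_i$ in $[-1,1]$ and the multiples of $\de/l_i$ in $[-\de,0]$. There are at most $s_i$ nodes, and all gaps lie between $\de/l_i$ and $1/l_i$. The grids are nested if $s_i$ is non-decreasing.

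The trial solutions are bounded in $\U$, because $J(u_i)\leq J(0)$ and $J$ is coercive on the functions with zero boundary mean. Along the subsequence $l_i\geq\vartheta n_i/6\geq32n_i\de$, so $\int_0^\de g_{u_i}\,dt\to0$ by Eq.\eqref{Slit}. If $u_i$ converged to $\ov u$ in $L_2$, it would converge weakly in $\U$, and then $\int_0^\de g_{\ov u}\,dt=0$. This is impossible, since $\ov u>0$ in $\Om$ by the strong maximum principle.

(ii) Take the multiples of $1/H_i$ in $[-1,1]$ in every direction, where the integers $H_i\leq n_i$ tend to infinity. Add to $G_1$ the points $-j\de/l$, $0\leq j\leq l$, with $l=n_i$ and $\de=1/32$. Triangulating the boundary boxes gives at most $An_iH_i^{d-2}$ simplices. This is eventually at most $s_i$ if $H_i$ grows slowly enough. Now Eq.\eqref{Slit} applies, and we conclude as in (i).

(iii) Let $\de=l/(32n)$. Let $G_1$ consist of $\pm1$ and the points $-j\de/l$, $0\leq j\leq l$, and let the other $G_j$ be $\{-1,0,1\}$. The mesh has at most $Al$ vertices. Put
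$$\Lambda(v):=\frac1\de\Big(\int_0^{\de/2}g_v\,dt-\int_{\de/2}^\de g_v\,dt\Big).$$
This functional vanishes on constants. After integrating $v$ in $y$, the trace and Poincar\'e inequalities scaled to the square $(0,\de)^2$ give $|\Lambda(v)|\leq A\|v\|$.

Fix a smooth $\varphi\geq0$ supported in the disk of radius $1/8$ about $(1/4,0)$ and positive at its center. Fix a non-zero $\psi\geq0$ in $C_c^\infty((-1,1)^{d-2})$, with $\psi=1$ if $d=2$. The function $u:=\varphi(x_1/\de,x_2/\de)\psi(y)$ belongs to $\Uo$, and
$$\|u\|\leq A,\qquad\Lambda(u)\geq1/A,\qquad\omega(u,t)\leq At\|u\|_{W_2^2}\leq At/\de.$$
Let $z$ be the orthogonal projection of $u$ on $Z(X^{(n)},M)$. Then $\|z\|\leq A$, and Eq.\eqref{Slit} gives $|\Lambda(z)|\leq A\,2^{-l}n^2\leq An^{2-4\log2}$, which tends to $0$. Hence $\|u-z\|\geq|\Lambda(u-z)|/A\geq1/A$ for large $n$.
\end{proof}

\end{document}
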